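# Conditional Risk Minimization for Markov Chains: Diverging Visit Counts Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the recurrence condition in the learning theory of Zimin and Lampert can be weakened for their running example, a time-homogeneous Markov chain on a countable space. Their criterion requires the state occupied at time $n$ to have been visited much more than $\log n$ times. For bounded losses and classes of finite fat-shattering dimension, we show that it suffices for this count to tend to infinity in probability, however slowly. The main step is a Hoeffding inequality for the state occupied at a fixed time, with a prefactor that is polynomial in the visit count and independent of the chain and of $n$. A lower bound shows that, when the chain may carry arbitrary binary labels, no algorithm succeeds under a weaker condition. An example shows that the inequality fails for second-order chains.

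## 1 Introduction

Learning from a time series is possible when the present situation has occurred before. For a Markov chain this suggests a simple method: collect the observations that followed earlier visits to the current state, and choose the hypothesis that does best on them. Zimin and Lampert [2017] use this method as the guiding example for their theory of *conditional risk minimization*.

For each fixed state, the collected observations behave like an i.i.d. sample. The current state, however, is chosen by the same trajectory that produced them, so the chain might tend to be at a state whose sample is misleading. A union bound over the states excludes this, but a trajectory of length $n$ can visit order $n$ states. This approach therefore asks for more than $\log n$ visits.

In this work we show that a time-homogeneous chain cannot arrange to be at a badly misleading state at a prescribed time. For any fixed $[0,1]$-valued function, the probability that the current state has $L$ earlier visits and a sample mean that is off by $\varepsilon$ is at most $CL^{36}e^{-2L\varepsilon^2}$, where $C$ is an absolute constant. We assume no stationarity, mixing, reversibility or aperiodicity, and the state space may be countably infinite.

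Consequently, the logarithm can be removed from the learnability criterion altogether. We complement this with a lower bound showing that the remaining condition is necessary, and with an example showing that one more step of memory brings the logarithm back for the same estimator.

## 2 Related work

The closest work is [Zimin and Lampert, 2017], continued algorithmically in [Zimin and Lampert, 2018]. Their Theorem 2 covers many non-Markovian processes. It pays for the number of possible current states and for a sequential covering number at horizon $n$.

Representing the exits from each state as an i.i.d. sequence is classical [Billingsley, 1961]. It underlies bounds that hold for all states at once [Wolfer and Kontorovich, 2021]. The typicality results of Csiszár [2002] are also simultaneous over states, and their thresholds grow with $n$. Shin et al. [2019] study the bias caused by choosing adaptively among several samples.

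Prediction at the last observed state was studied under logarithmic loss by Falahatgar et al. [2016], Hao et al. [2018] and Han et al. [2021]. These works concern finite chains. The last one treats stationary chains, and either averages the estimator over time or uses a spectral gap. Norris et al. [2017] bound the probability that the current state of a finite chain is new. That question concerns the size of the sample, whereas ours concerns its bias.

Our proof uses three known ideas: the exchangeability of excursions [Diaconis and Freedman, 1980], the determinant formula for return probabilities [Lawler and Limic, 2010], and Fourier bounds on point probabilities. Lemma 2 is a Markov analogue of the Kolmogorov–Rogozin inequality [Rogozin, 1961].

## 3 Learnability of Markov chains

### 3.1 Conditional risk minimization problem

Let $\mathcal Z$ and $S$ be countable, and let $\phi:\mathcal Z\to S$ be known. We observe $z_0,z_1,\dots$ and call $X_t=\phi(z_t)$ the state.

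**Definition 1 (Markov source).** The process is a *Markov source* if there is a kernel $Q$ with $\mathbb P[z_{t+1}=z\mid z_{0:t}]=Q(X_t,z)$ for all $t$ and $z$. The law of $z_0$ is arbitrary.

**Example.** *If $\phi$ is the identity, this is an ordinary Markov chain. If $z_t=(X_t,y_t)$, it is a chain that emits a label with each transition. The label may be correlated with the next state.*

Given a class $\mathcal H$ and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$, the conditional risk is $R_n(h)=\sum_zQ(X_n,z)\ell(h,z)$. An algorithm is a *limit learner* for a class of processes if its outputs satisfy $R_n(h_n)-\inf_hR_n(h)\to0$ in probability for each process in the class. The class is *learnable* if it has a limit learner.

Let $\mathcal N(\beta)$ be the size of a smallest $\beta$-cover of $\{\ell(h,\cdot)\}$ by its own members in $L^1(\mu)$, maximized over finitely supported distributions $\mu$. It is finite for all $\beta>0$ when the fat-shattering dimension is finite at all scales [Mendelson and Vershynin, 2003]. In particular, this holds under the sequential assumption of Zimin and Lampert.

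### 3.2 Empirical risk minimization

**Definition 2 (Record).** Let $L_n=\#\{t<n:X_t=X_n\}$. The *record* $Y_1,\dots,Y_{L_n}$ lists, in order, the observations $z_{t+1}$ for these $t$.

Let $\hat R_n(h)$ be the average loss of $h$ on the record, or $0$ if the record is empty. Empirical risk minimization (ERM) minimizes $\hat R_n$, to within $1/n$ if no minimizer exists.

This is the estimator that Zimin and Lampert obtain from the M-bound $\mathbb I[X_t\ne s_j]$, where $s_1,s_2,\dots$ enumerates $S$. For $4\beta<\varepsilon$, their Theorem 2 bounds $\mathbb P[\sup_h|\hat R_n(h)-R_n(h)|\ge\varepsilon]$ by

$$\frac{2k\,\mathcal N_\infty(\beta,n)}{(\varepsilon-4\beta)^2}e^{-m(\varepsilon-4\beta)^2/2}+\mathbb P\big[X_n\notin\{s_1,\dots,s_k\}\text{ or }L_n<m\big],\tag{1}$$

where $\mathcal N_\infty$ is a sequential covering number. Their Corollary 1 accordingly assumes $m_n/\log n\to\infty$.

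## 4 Our contribution

Throughout, $C$ denotes absolute constants and $n$ is a deterministic time. Proofs are in the supplementary material.

### 4.1 Upper bounds

For an i.i.d. sample, a likelihood ratio has expectation one. Our main result says that selection by the chain inflates this expectation at most polynomially.

**Theorem 1.** *Consider a Markov source, integers $n,r\ge0$ and $L\ge1$, and $M\ge1$. For $s\in S$ and $y\in\mathcal Z^r$, let $\rho_{s,y}:\mathcal Z\to[0,M]$ have mean one under $Q(s,\cdot)$. Then*

$$\mathbb E\Big[\mathbb I[L_n=r+L]\prod_{i=r+1}^{r+L}\rho_{X_n,Y_{1:r}}(Y_i)\Big]\le C(LM)^{36}.$$

**Corollary 1.** *In the same setting, let $f:\mathcal Z\to[0,1]$ be chosen as a function of $X_n$ and $Y_{1:r}$. For $\varepsilon\in(0,1]$,*

$$\mathbb P\Big[L_n=r+L,\ \Big|\frac1L\sum_{i=r+1}^{r+L}f(Y_i)-\sum_zQ(X_n,z)f(z)\Big|\ge\varepsilon\Big]\le CL^{36}e^{-2L\varepsilon^2}.$$

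This removes both $k$ and the horizon-dependent covering number from (1).

**Theorem 2.** *For every Markov source, all $n,m\ge1$ and $\varepsilon\in(0,1]$,*

$$\mathbb P\Big[\sup_h|\hat R_n(h)-R_n(h)|\ge\varepsilon\Big]\le C\varepsilon^{-74}\mathcal N(\varepsilon/24)^2e^{-m\varepsilon^2/1000}+\mathbb P[L_n<m].$$

*Hence, if $\mathcal N(\beta)<\infty$ for all $\beta>0$, ERM is a limit learner for the class of all Markov sources with $L_n\to\infty$ in probability.*

### 4.2 Lower bounds

In this subsection $z_t=(X_t,y_t)$ with $y_t\in\{0,1\}$, $\mathcal H=\{0,1\}$, and the loss is $\mathbb I[h\ne y]$. The condition of Theorem 2 is then necessary for every individual state dynamics.

**Theorem 3.** *Fix a Markov chain on $S$, including its initial law. Let $\mathcal C$ be the class of all Markov sources whose state sequence is this chain. For every algorithm, every $n$ and every $\varepsilon\in(0,1)$, some process in $\mathcal C$ satisfies*

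$$\mathbb P\big[R_n(h_n)-\min_hR_n(h)\ge\varepsilon\big]\ge\tfrac14\,\mathbb E\,(1-\varepsilon^2)^{L_n}.$$

*Moreover, $\mathcal C$ is learnable if and only if $L_n\to\infty$ in probability.*

The improvement does not extend to all processes with the same M-bound.

**Proposition 1.** *Let $m\ge1$ and $n=2m4^m+1$, so that $m\ge\frac13\log n$. There is a time-homogeneous second-order chain $(z_t)$ with i.i.d. labels for which $L_n=m$ surely, and ERM has excess risk $1/2$ at time $n$ with probability at least $1-1/e$.*

## 5 Controlling the selection effect

We outline the proof of Theorem 1. Being at $s$ at time $n$ constrains the excursions from $s$ only through their total duration. We therefore study the Fourier transforms of these durations, and attach to each state a quantity $\Delta_s(\omega)$ that measures its potential for bias at frequency $\omega$.

The task is to sum $|\Delta_s|^{17}$ over arbitrarily many states, weighted by the transforms of their hitting times. Three mechanisms limit the sum.

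- **Consecutive loops** randomize the arrival times at later states, which reduces their weights.
- **Shared loops** can be strongly influenced by only a few of the states on them, because martingale increments are orthogonal.
- **Nested loops** grow quickly, because an inner loop can be repeated.

Nesting costs a power of the logarithm of the loop size. We define size so that large loops necessarily have spread-out durations. This gains a power of the size, and the sum over all scales converges.

## 6 Controlling the exceptional set

Theorem 2 leaves only the event $\{L_n<m\}$ to be controlled. We give three examples.

**Tight chains.** For each $s$ we have $\sum_n\mathbb P[X_n=s,\,L_n<m]\le m$, so the terms tend to zero. Thus $L_n\to\infty$ in probability whenever the laws of $X_n$ are tight. This includes all finite chains.

**Planar random walk.** For simple random walk on $\mathbb Z^2$, reversing the increments shows that $L_n$ has the law of the number of returns to the origin in $n$ steps. It diverges, but its mean is $O(\log n)$. Theorem 2 applies, although no sequence with $m_n/\log n\to\infty$ has $\mathbb P[L_n<m_n]\to0$.

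**Slowly lengthening regimes.** Start at $1$. From state $i$, move to $i+1$ with probability $1/a_i$ and otherwise stay, where $1\le a_i\uparrow\infty$. The probability of a move in the last $m$ steps tends to zero, so Theorem 2 applies. Since $\mathbb P[L_n\ge m]\le(1-1/a_{n+1})^m$, the visit count can diverge arbitrarily slowly.

## 7 Conclusion

For Markov sources and loss classes with finite covering numbers, diverging visit counts suffice for conditional learnability. With arbitrary binary labels they are also necessary. We have not optimized the exponent $36$, and we do not know whether the polynomial prefactor in Corollary 1 can be replaced by a constant.

# Supplementary material

## A Conventions

The expectation in Theorem 1 is a sum of nonnegative terms over paths of length $n$. By linearity and monotone convergence, we may fix the initial state $x$, confine the paths to a finite set of states, and discount each step by a factor slightly below one.

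In Appendices A–D, $S$ is therefore finite. From a state $s$, the *base chain* draws $z\sim Q(s,\cdot)$ and then either moves to $\phi(z)$ or dies. Death has positive probability at every step. Sums over time include only times at which the chain is alive, and an *arrival* is such a time $t\ge1$.

We write $Y$ for the first draw, $T\ge1$ for the first return time to the starting state, and $\tau_A\ge0$ for the hitting time of $A$. These times are infinite if they never occur. The variable $\omega$ lies on the unit circle, $d\omega$ is normalized Lebesgue measure, and $\omega^\infty=0$. Put $H_{x,s}(\omega)=\mathbb E_x\omega^{\tau_s}$.

A *marking rule* $\kappa:S\to[0,1]$ marks each arrival at $y$ independently with probability $\kappa(y)$. Marks do not affect the chain. We denote the first marked time by $\sigma$, and put

$$K_\omega(x,y)=\mathbb E_x[\omega^\sigma;\ X_\sigma=y]$$

for the base chain.

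## B The size of a path

A *loop* is a time interval $[u,v]$ with $u<v$ and $X_u=X_v$. Loops are *non-overlapping* if they share at most endpoints. Given $w:S\to[0,1]$, the *size* of a path is the sum of $w$ over its arrivals.

**Lemma 1.** *There is a function $w$ with the following properties.*

*(a) For each $p\in\{1/2,1/4,\dots\}$ there is a set $A_p$, on which $w\ge p^3$, such that from any state the probability of returning with no arrival in $A_p$ is at most $p$.*

*(b) For $U\ge1$ and any start, with probability at least $1-6/U$ every initial piece of the path of size at least $U$ contains at least $U/2$ non-overlapping loops.*

*Proof.* Let $P_B$ be the transition matrix restricted to $B\subseteq S$, and let $d(B)=\det(I-P_B)>0$, with $d(\emptyset)=1$. By Cramer's rule, for $y\in B$,

$$d(B)/d(B\setminus\{y\})=1-\mathbb P_y[\text{return without leaving }B].$$

Choose $B$ to maximize $d(B)(1-p)^{-|B|}$, and set $A_p=S\setminus B$. Compare $B$ with the sets obtained by adding or removing one state. The probability of returning to $y$ before visiting $A_p\setminus\{y\}$ is then at least $p$ for $y\in A_p$, and at most $p$ for $y\notin A_p$. Setting $w=\sum_{i\ge1}8^{-i}\mathbb I_{A_{2^{-i}}}$ gives (a).

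A piece of size at least $U$ has, for some $i$, at least $m_i=\lceil U4^i\rceil$ arrivals in $A_{2^{-i}}$. After each arrival in this set, the next one is at the same state with conditional probability at least $2^{-i}$.

Count this as a success, and also count a success if the arrival in question never occurs. The number of successes in the first $m_i-1$ trials dominates a binomial variable with mean $\mu_i\ge\frac34U2^i$. By Chebyshev's inequality it is below $\mu_i/2$ with probability at most $4/\mu_i$. Summing over $i$ gives (b). ∎

We fix this $w$ from now on.

**Lemma 2.** *For every marking rule, every $t:S\to\mathbb Z$ and every $U>0$,*

$$\mathbb P_x\big[\sigma=t(X_\sigma),\ \operatorname{size}(X_{0:\sigma})\ge U\big]\le C/\sqrt U.$$

*Proof.* We may assume $U\ge4$. Define

$$V(y,u)=\mathbb P_y[u+\sigma<t(X_\sigma)],\qquad e(y,u)=\mathbb P_y[u+\sigma=t(X_\sigma)],$$

where both events require $\sigma<\infty$. For $u<v$ we have $V(y,u)-V(y,v)\ge e(y,v)$. The bounded martingale $Z_u=\mathbb P_x[\sigma<t(X_\sigma)\mid\mathcal F_u]$ equals $V(X_u,u)$ while the chain is alive and $u<\sigma$.

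Let $v_0=0$, and let $v_i$ be the first time at which a loop starting at or after $v_{i-1}$ closes. Let $O_i$ be the oscillation of $Z$ on $[v_{i-1},v_i]$. On $\{v_i<\sigma\}$ we have $O_i\ge e(X_{v_i},v_i)$. Hence $\mathbb EO_i\ge\mathbb P[v_i<\sigma=t(X_\sigma)]$.

Doob's inequality and orthogonality of increments give $\sum_i\mathbb EO_i^2\le C$. By Cauchy–Schwarz,

$$k\,\mathbb P[v_k<\sigma=t(X_\sigma)]\le\sum_{i\le k}\mathbb EO_i\le C\sqrt k.$$

Take $k=\lceil U/2\rceil-1$ and apply Lemma 1(b). ∎

For $j\ge0$, the *$j$-chain* is the base chain with additional killing: each move to $y$ survives with probability $e^{-w(y)/2^j}$. Its return-time transform is

$$F_{s,j}(\omega)=\mathbb E_s\big[\omega^Te^{-\operatorname{size}(X_{0:T})/2^j}\big].$$

Put $F_{s,-1}=0$ and $g_{s,j}=F_{s,j}-F_{s,j-1}$. Each $g_{s,j}$ has nonnegative coefficients with sum at most one.

**Lemma 3.** *(a) $\int|g_{s,j}|\,d\omega\le C2^{-j/4}$.*

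*(b) For the marking rule $\kappa=1-e^{-w/V}$ with $V\ge1$, we have $\sum_y\int|K_\omega(x,y)|\,d\omega\le CV^{-1/6}$.*

*Proof.* (a) The case $j=0$ is trivial. For $j\ge1$, the coefficient of $\omega^t$ is at most

$$\mathbb E_s[\min(1,\operatorname{size}/2^j);\,T=t]=\int_0^1\mathbb P_s[T=t,\ \operatorname{size}>u2^j]\,du\le C2^{-j/2},$$

by Lemma 2 with $\kappa=\mathbb I_{\{s\}}$. Parseval's identity and Cauchy–Schwarz give the claim.

(b) We may realize $\sigma$ as the first time the size exceeds $V\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. Let $a_y=\max_t\mathbb P_x[\sigma=t,X_\sigma=y]$. Lemma 2 with $U=V^{2/3}$ gives

$$\sum_ya_y\le\mathbb P[V\mathcal E<U]+C/\sqrt U\le CV^{-1/3}.$$

By Parseval's identity, $\int|K_\omega(x,y)|\,d\omega\le\sqrt{a_yK_1(x,y)}$. Sum over $y$ using Cauchy–Schwarz. ∎

## C Summing over states

Fix $j$. For each $s$, fix $\xi_s:\mathcal Z\to[-1,1]$ with mean zero under $Q(s,\cdot)$. Unless stated otherwise, probabilities in this appendix refer to the $j$-chain, while $H$ and $K$ refer to the base chain. Write $F_s=F_{s,j}$, and define

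$$D_s(\omega)=\mathbb E_s[\xi_s(Y)\omega^T],\qquad \Delta_s(\omega)=D_s(\omega)(1-F_s(1))-D_s(1)(1-F_s(\omega)).$$

Note that $|\Delta_s|\le3$.

**Lemma 4.** *For $A\subseteq S$ and $s\notin A$, let $I(\omega)=\sum_{u\in A}\big|\mathbb E_s[\xi_s(Y)\omega^{\tau_A};X_{\tau_A}=u]\big|$. Then*

$$|\Delta_s(\omega)|\le4\,\mathbb E_s\big[|1-\omega^T|;\,T<\tau_A\big]+I(\omega)+2I(1).$$

*Proof.* We drop the subscript $s$. Let $F^A$ and $D^A$ be $F$ and $D$ restricted to $\{T<\tau_A\}$. Let $\tau'$ be the first visit to $s$ after $\tau_A$, and put $\Psi=\mathbb E_s\omega^{\tau'}$ and $\Psi'=\mathbb E_s[\xi(Y)\omega^{\tau'}]$. The Markov property at $\tau_A$ gives $|\Psi'|\le I(\omega)$.

Splitting according to whether $T<\tau_A$ gives $\Psi=F^A\Psi+F-F^A$ and $\Psi'=D^A\Psi+D-D^A$. Equivalently,

$$1-F=(1-F^A)(1-\Psi),\qquad D=D^A(1-\Psi)+\Psi'.$$

Set $c=D^A(1)/(1-F^A(1))$. Since $\xi$ has mean zero, $|c|\le1$. Then

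$$E(\omega):=D-c(1-F)=(1-\Psi)\,\mathbb E_s\big[(\xi(Y)+c)(\omega^T-1);\,T<\tau_A\big]+\Psi'.$$

The claim follows from $\Delta(\omega)=E(\omega)(1-F(1))-E(1)(1-F(\omega))$. ∎

We call a family of measures on the circle *$\beta$-admissible* in either of two cases:

1. all the measures equal the same unit point mass, and $\beta=1$;
2. all have density at most $1$ and mass at most $\beta^2$, where $0<\beta\le1$.

For a signed measure $\nu$ on $\mathbb Z$, write $\hat\nu(\omega)=\sum_i\nu(i)\omega^i$.

**Lemma 5.** *Let $(M_t)$ be a martingale of sub-probability measures on $\mathbb Z$. Let $\xi_{t+1}\in[-1,1]$ be adapted with conditional mean zero, and put $\nu_t=\mathbb E[\xi_{t+1}M_{t+1}\mid\mathcal F_t]$. For every adapted $\beta$-admissible family $(\mu_t)$ and every $\alpha>0$,*

$$\mathbb E\sum_t\mu_t\big\{\omega:\max(|\hat\nu_t(\omega)|,|\hat\nu_t(1)|)\ge\alpha\big\}\le C\beta/\alpha^2.$$

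*Proof.* In the definition of $\nu_t$ we may replace $M_{t+1}$ by $M_{t+1}-M_t$. Orthogonality of increments then gives $\mathbb E\sum_t|\hat\nu_t(\omega)|^2\le1$ for each $\omega$. This settles case 1, and the term $\hat\nu_t(1)$ in case 2. Integrating over $\omega$ also gives $\mathbb E\sum_t\|\nu_t\|_2^2\le1$.

In case 2, split $\nu_t=\nu_t'+\nu_t''$, where $\nu_t'$ is the restriction to the at most $1/\beta$ coordinates with $M_t(i)\ge\beta$. Then

$$\mu_t\{|\hat\nu_t|\ge\alpha\}\le\beta^2\,\mathbb I\big[\|\nu_t'\|_1\ge\alpha/2\big]+\frac{4\|\nu_t''\|_2^2}{\alpha^2}\le\frac{4\beta\|\nu_t\|_2^2+4\|\nu_t''\|_2^2}{\alpha^2}.$$

Let $\psi(a)=4\beta a-a^2$ on $[0,2\beta]$, and $\psi=4\beta^2$ beyond. For $a,a'\ge0$,

$$\psi(a')\le\psi(a)+\psi'(a)(a'-a)-\mathbb I[a<\beta]\,(a-a')_+^2.$$

Apply this to the martingale $M_t(i)$, and use $\nu_t(i)^2\le4\,\mathbb E[(M_t(i)-M_{t+1}(i))_+^2\mid\mathcal F_t]$. We obtain $\mathbb E\sum_t\|\nu_t''\|_2^2\le4\,\mathbb E\sum_i\psi(M_0(i))\le16\beta$. ∎

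From here on, $\eta\in\{1,\frac12,\frac14,\dots\}$ and $\theta=\eta/16$. Given a marking rule, put

$$a_s(\omega)=\mathbb E_s\big[|1-\omega^T|;\ T<\sigma\big].$$

**Lemma 6.** *For every marking rule, every start and every $\beta$-admissible family $(\mu_s)$,*

$$\mathbb E\sum_{t<\sigma}\mu_{X_t}\big\{\omega:|\Delta_{X_t}(\omega)|\ge\eta,\ a_{X_t}(\omega)\le\theta\big\}\le\beta\Lambda,\qquad\Lambda:=C(j+1)^{12}\eta^{-12}.$$

*Proof.* Maintain a set $A$, initially empty. At a time $t<\sigma$, add $X_t$ to $A$ if

$$X_t\notin A\quad\text{and}\quad\mathbb P_{X_t}[\sigma\le T<\tau_A]\ge\theta.$$

We call this a *selection*.

*Step 1: there are few selections.* Let $p=\theta/4$. A return of size below $p^3$ has probability at most $p$, by Lemma 1(a). A return of size at least $2^j/p$ has probability at most $e^{-1/p}\le p$, by the killing. The sizes in between form $N=j+4\log_2(1/p)$ intervals of the form $[b,2b)$.

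At each selection we can therefore choose one of these intervals such that, with probability at least $\theta/(2N)$, an excursion from the selected state

- returns and avoids all previously selected states,
- contains a mark, and
- has size in the chosen interval.

Call the selection *doubled* if the next two excursions both have these properties. This has conditional probability at least $(\theta/2N)^2$.

Two doubled selections, at times $t<t'<\sigma$, cannot have the same interval $[b,2b)$. Indeed, the first excursion from time $t$ contains a mark, so it is still in progress at time $t'$. The two excursions from time $t'$ avoid $X_t$, so they lie inside it. Its size would then be at least $2b$.

Thus at most $N$ selections are doubled, and the expected number of selections is at most $4N^3/\theta^2$. With $k=\lceil8N^3/\theta^2\rceil$, a $k$-th selection occurs with probability at most $1/2$.

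*Step 2: the sum up to and including the $k$-th selection.* Each visit to a selected state is the last visit to it before $\sigma$ with conditional probability at least $\theta$. So the expected number of visits to $A$, including selection times, is at most $k/\theta$. Each contributes at most $\beta$.

At any other time the selection test fails for $s=X_t$. If $a_s(\omega)\le\theta$, then $\mathbb E_s[|1-\omega^T|;T<\tau_A]\le3\theta$. If also $|\Delta_s(\omega)|\ge16\theta$, Lemma 4 gives

$$\max(I(\omega),I(1))\ge\theta.\tag{2}$$

In particular, nothing is contributed while $A$ is empty.

The remaining times form stretches, each following a visit to $A$, during which $A$ is constant. Fix a stretch and $u\in A$. Let $\tau$ be the next visit to this set $A$, and define

$$M_t(i)=\mathbb P[\tau=i,\ X_\tau=u\mid\mathcal F_t],\qquad\xi_{t+1}=\xi_{X_t}(z_{t+1}).$$

During the stretch, $|\hat\nu_t(\omega)|$ is the summand of $I(\omega)$ indexed by $u$. Use (2), and apply Lemma 5 with $\alpha=\theta/k$ for each $u\in A$. The stretch contributes at most $C\beta k^3/\theta^2$ in conditional expectation. The total for this step is at most $C\beta k^4/\theta^3$.

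*Step 3: restarting.* After the $k$-th selection, empty $A$ and repeat from the next time. The expected number of rounds is at most two. Finally, $k^4/\theta^3\le CN^{12}\theta^{-11}\le C(j+1)^{12}\eta^{-12}$. ∎

**Lemma 7.** *For every $x$ and $\omega$,*

$$\sum_s|H_{x,s}(\omega)|\;\mathbb I\big[|\Delta_s(\omega)|\ge\eta\big]\le C\Lambda\eta^{-4}.$$

*Proof.* Let $B=\{s:|\Delta_s(\omega)|\ge\eta\}$ and $R=1+2\Lambda/\theta$. Mark arrivals in $B$ with probability $1/R$. Let $B_0=\{s\in B:a_s(\omega)\le\theta\}$ and $B_1=B\setminus B_0$. For $y\in B$, put $\gamma(y)=|\sum_{i\ge1}K_\omega^i(x,y)|$, using matrix powers. Then

$$\gamma(y)\le|K_\omega(x,y)|+\sum_{s\in B}\gamma(s)|K_\omega(s,y)|.\tag{3}$$

The sum defining $\gamma(y)$ is the transform of the marked visits to $y$ in the base chain. So for $y\ne x$, with the expectation taken in that chain,

$$\gamma(y)=\frac{|H_{x,y}(\omega)|}{R\,|1-\mathbb E_y\omega^T|}\ge\frac{|H_{x,y}(\omega)|}{2R}.\tag{4}$$

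Let $s\in B_1$, and let $f(\omega)=\mathbb E_s[\omega^T;T<\sigma]$ in the base chain. Then $f(1)-\operatorname{Re}f(\omega)\ge a_s(\omega)^2/2\ge\theta^2/2$. Decomposing at unmarked returns to $s$ gives

$$\sum_y|K_\omega(s,y)|\le\frac{1-f(1)}{|1-f(\omega)|}\le1-\frac{\theta^2}4.$$

Summing (3) over $y\in B$ yields $\gamma(B_1)\le4/\theta^2$.

Now let $s\in B_0$. Lemma 4 with $A=\emptyset$ gives $16\theta\le4(\theta+2\mathbb P_s[\sigma<\infty])$, so $\mathbb P_s[\sigma<\infty]\ge3\theta/2$. Lemma 6 with the point mass at $\omega$ gives

$$\mathbb P_s[X_\sigma\in B_0]=\frac{\mathbb E_s\#\{1\le t<\sigma:X_t\in B_0\}}{R-1}\le\frac\theta2.$$

The first mark thus falls in $B_1$ with probability at least $\theta$ in the $j$-chain, and hence also in the base chain. Therefore $\sum_{y\in B_0}|K_\omega(s,y)|\le1-\theta$. Summing (3) over $y\in B_0$ yields $\theta\gamma(B_0)\le1+\gamma(B_1)$.

Altogether $\gamma(B)\le9/\theta^3$. By (4), the sum in the lemma is at most $1+18R/\theta^3$. ∎

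**Lemma 8.** *For every $x$ and every choice of $(\xi_s)$,*

$$\sum_s\int|H_{x,s}|\,|g_{s,j}|\,|\Delta_s|^{17}\,d\omega\le C(j+1)^{12}\,2^{-j/60}.$$

*Proof.* By Lemma 3(a), the measures $d\mu_s=|g_{s,j}|\,d\omega$ are $\beta$-admissible for some $\beta\le C2^{-j/8}$.

Let $V=2^{j/10}$. In the base chain, let $\zeta$ be the first mark under the rule of Lemma 3(b), and let $K_\omega$ refer to this rule. The first visit to $s$ equals the first visit at or after $\zeta$, unless $\tau_s<\zeta$. Hence

$$|H_{x,s}(\omega)|\le2\,\mathbb P_x[\tau_s<\zeta]+\sum_y|K_\omega(x,y)|\,|H_{y,s}(\omega)|,\tag{5}$$

with the probability taken in the base chain. We integrate (5) against $\mathbb I[|\Delta_s|\ge\eta]\,d\mu_s$ and sum over $s$.

By Lemmas 7 and 3(b), the second term contributes at most $C\Lambda\eta^{-4}V^{-1/6}$.

The first term contributes at most $2\,\mathbb E_x\sum_{t<\zeta}\mu_{X_t}\{|\Delta_{X_t}|\ge\eta\}$. Cut this sum at the arrivals in $A_p$, where $p=\theta/2$. Each such arrival adds at least $p^3$ to the size, so the expected number of pieces is at most $1+V/p^3$.

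For the marking rule $\mathbb I_{A_p}$, Lemma 1(a) gives $a_s(\omega)\le\theta$ for all $s$ and $\omega$. Since $V\le2^j$, stopping at $\zeta$ kills at least as fast as the $j$-chain does. Lemma 6 therefore bounds the conditional expectation of each piece by $\beta\Lambda$. Together,

$$\sum_s\int|H_{x,s}|\,\mathbb I[|\Delta_s|\ge\eta]\,d\mu_s\le C\Lambda\eta^{-4}\big(V^{-1/6}+V2^{-j/8}\big)\le C(j+1)^{12}2^{-j/60}\eta^{-16}.$$

To finish, use $|\Delta_s|^{17}\le C\sum_\eta\eta^{17}\,\mathbb I[|\Delta_s|\ge\eta]$. ∎

## D Proof of Theorem 1

For $L\le18$ the expectation is at most $M^{18}$. Assume $L'=L-18\ge1$. We write $[\omega^n]$ for coefficient extraction and $\preceq$ for coefficientwise inequality. Expectations refer to the base chain.

Fix $s$ and $y\in\mathcal Z^r$, and put $\rho=\rho_{s,y}$. Define

$$F=\mathbb E_s\omega^T,\qquad F^\rho=\mathbb E_s[\rho(Y)\omega^T],\qquad B=H_{x,s}\prod_{i\le r}\mathbb E_s[\omega^T;Y=y_i].$$

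Decomposing the path into excursions from $s$ shows that the pair $(s,y)$ contributes $[\omega^n]B(F^\rho)^L$.

*Step 1: choosing a scale.* Write $F_j=F_{s,j}$ and $g_j=g_{s,j}$. Let $F_j^\rho$ be the analogue of $F^\rho$ for the $j$-chain, with $F^\rho_{-1}=0$. Put $G_j=F-F_{j-1}$ and $q_j=1-F_j(1)>0$.

Expand $(F^\rho)^L$ using $F^\rho=\sum_j(F_j^\rho-F_{j-1}^\rho)$, and group the terms by their 18th largest index. The positions of the 18 largest indices can be chosen in at most $L^{18}$ ways, and $\rho\le M$. Thus

$$(F^\rho)^L\preceq(LM)^{18}\sum_{j\ge0}g_j\,G_j^{17}\,(F_j^\rho)^{L'}.\tag{6}$$

We also have

$$|G_j(\omega)|\le Cq_j.\tag{7}$$

For $j\ge1$ this follows from $|G_j|\le1-F_{j-1}(1)$ and $1-v^2\le2(1-v)$. For $j=0$, Lemma 1(a) with $p=1/2$ gives $q_0\ge(1-e^{-1/8})/2$.

*Step 2: interpolating the likelihood ratio.* Fix $j$, and let $b=(1-F_j^\rho(1))/q_j$, which lies in $[0,M]$. For $u\in[0,1]$ set

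$$\Xi_u=L'\big\{u(F_j^\rho-1)+(1-u)b(F_j-1)\big\},\qquad\Phi(u)=[\omega^n]\,Bg_jG_j^{17}e^{\Xi_u}\ge0.$$

We need three estimates on $\Phi$.

First, a Poisson variable of mean $L'$ equals $L'$ with probability at least $1/(e\sqrt{L'})$. Hence

$$[\omega^n]\,Bg_jG_j^{17}(F_j^\rho)^{L'}\le e\sqrt L\,\Phi(1).\tag{8}$$

Second, for $u\le1/(L'M)$ we have $e^{\Xi_u}\preceq e^2e^{(L'b+1)(F_j-1)}\preceq e^2/(1-F)$. For these $u$,

$$\Phi(u)\le e^2\pi_{s,y,j},\qquad\pi_{s,y,j}:=[\omega^n]\frac{Bg_jF^{17}}{1-F}.\tag{9}$$

Third, let $\Delta_{s,y,j}$ be the quantity $\Delta_s$ of Appendix C for $\xi_s=(\rho-1)/M$. The choice of $b$ gives $\partial_u\Xi_u=L'M\Delta_{s,y,j}/q_j$. Since $\operatorname{Re}\Xi_u\le0$, Fourier inversion and (7) give, for all $u\in[0,1]$,

$$|\Phi^{(17)}(u)|\le C(LM)^{17}e_{s,y,j},\qquad e_{s,y,j}:=\int|B|\,|g_j|\,|\Delta_{s,y,j}|^{17}d\omega.\tag{10}$$

Apply Lagrange interpolation with remainder at the nodes $i/(17L'M)$, $0\le i\le16$. By (9) and (10),

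$$\Phi(1)\le C(LM)^{17}(\pi_{s,y,j}+e_{s,y,j}).\tag{11}$$

*Step 3: summing.* Since $\sum_jg_j=F$,

$$\sum_{s,y,j}\pi_{s,y,j}=\sum_s[\omega^n]\frac{H_{x,s}F^{r+18}}{1-F}\le\sum_s\mathbb P[X_n=s]\le1.$$

Next, $|B|\le|H_{x,s}|\prod_iQ(s,y_i)$. For each $s$, draw $y$ from $Q(s,\cdot)^{\otimes r}$, and apply Lemma 8 to the resulting family $(\xi_s)$. Taking expectations gives

$$\sum_{s,y}e_{s,y,j}\le C(j+1)^{12}2^{-j/60},$$

which is summable in $j$. Combining (6), (8) and (11), the total is at most $C(LM)^{35}\sqrt L\le C(LM)^{36}$. ∎

## E Remaining proofs

**Proof of Corollary 1.** Take $\rho$ proportional to $e^{4\varepsilon f}$, so that $\rho\le e^4$. By Hoeffding's lemma, the product in Theorem 1 is at least $e^{2L\varepsilon^2}$ whenever the average exceeds the mean by at least $\varepsilon$. Apply Markov's inequality, and repeat with $1-f$. ∎

**Proof of Theorem 2.** Let $\beta=\varepsilon/24$, $\mathcal N=\mathcal N(\beta)$, $L\ge2$ and $r=\lfloor L/2\rfloor$. On $\{L_n=L\}$, let $P_0$, $P_1$ and $P_2$ be the empirical measures of the whole record, of its first $r$ entries, and of the rest. Then $P_1,P_2\le3P_0$. Write $Q$ for $Q(X_n,\cdot)$.

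By the excursion decomposition, the record is exchangeable given $X_n$ and $L_n$. Choose a $\beta$-cover in $L^1(P_0)$ that depends only on $P_0$. Apply Hoeffding's inequality for sampling without replacement [Hoeffding, 1963] to its members and to their pairwise absolute differences. Outside an event of probability $C\mathcal N^2e^{-2\beta^2L/3}$, their $P_1$- and $P_2$-means are within $\beta$ of their $P_0$-means. All loss functions $f,f'$ then satisfy

$$|P_2f-P_0f|\le5\beta,\qquad P_2|f-f'|\le P_1|f-f'|+14\beta.$$

Next, partition the loss class into at most $\mathcal N$ cells of $L^1(P_1)$-diameter at most $2\beta$. In each cell choose $f^+$ and $f^-$ whose $Q$-means are within $\beta$ of the supremum and the infimum over the cell. These choices depend only on $X_n$ and $Y_{1:r}$. By Corollary 1, all of them satisfy $|P_2f^\pm-Qf^\pm|\le\beta$, outside an event of probability $C\mathcal NL^{36}e^{-2\beta^2L/3}$.

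Outside both events, every $f$ satisfies

$$Qf\le Qf^++\beta\le P_2f^++2\beta\le P_2f+18\beta\le P_0f+23\beta,$$

and symmetrically $Qf\ge P_0f-23\beta$. Therefore

$$\mathbb P\big[L_n=L,\ \sup_h|\hat R_n(h)-R_n(h)|\ge\varepsilon\big]\le C\mathcal N^2L^{36}e^{-L\varepsilon^2/864}.$$

This also holds trivially for $L=1$. Summing over $L\ge m$ gives the stated bound.

The excess risk of ERM is at most $2\sup_h|\hat R_n(h)-R_n(h)|+1/n$. Letting first $n$ and then $m$ tend to infinity shows that ERM is a limit learner. ∎

**Proof of Theorem 3.** Draw independent uniform signs $(b_s)_{s\in S}$. Given the signs and the state sequence, let the labels be independent, with $y_0=0$ and $\mathbb P[y_{t+1}=1]=(1+\varepsilon b_{X_t})/2$. The excess risk is $\varepsilon$ whenever the output disagrees with the sign $b_{X_n}$.

Given the state sequence, only $L_n$ labels depend on this sign. Their two possible laws have Bhattacharyya coefficient $(1-\varepsilon^2)^{L_n/2}$. The average error of any test is at least a quarter of its square. This proves the inequality on average over the signs, and hence for some choice of them.

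For a limit learner, this average tends to zero by dominated convergence, which forces $L_n\to\infty$ in probability. The converse is Theorem 2. ∎

**Proof of Proposition 1.** Let the labels be i.i.d. with $\mathbb P[y_t=1]=1/4$, and define the states as follows.

- At even times $t$, the state is the word $(y_1,\dots,y_t)$.
- At odd times $t<n$, the state is the integer $\lceil t/(2m)\rceil$. Each of $1,\dots,4^m$ is thus visited $m$ times.
- At time $n$, the state is the first of these integers whose $m$ visits were all followed by the label $1$, or the integer $1$ if there is none.
- At later odd times, the state is $1$.

The last two observations determine the time and all the labels $y_1,\dots,y_t$, so this is a time-homogeneous second-order chain. Its conditional risks are constant in time, so the M-bound of Section 3.2 is valid.

We have $L_n=m$ surely. With probability $1-(1-4^{-m})^{4^m}\ge1-1/e$, every label in the record is $1$. ERM then outputs $1$, whose risk is $3/4$, while the optimal risk is $1/4$. ∎
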